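\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Pic}{Pic}
\DeclareMathOperator{\rk}{rk}

\title{Star Powers and a Brunn--Minkowski Law\\ for Linear Private Information Retrieval}
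\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The star product scheme for private information retrieval from $n$ servers, any $t$ of which may collude, has rate $1-(t+k-1)/n$ on a generalized Reed--Solomon storage code of dimension $k$. We ask what replaces $t+k-1$ for other storage codes. Write $1-W/n$ for the best rate of a linear scheme with arbitrarily many files and unrestricted subpacketization. If the columns of the storage code are generic points of a fixed variety of dimension $d$ and degree $\Delta$, we prove that $W^{1/d}=t^{1/d}+(\Delta/d!)^{1/d}+o(1)$ for $1\ll t\ll n$, and that $W-t$ has order $\min\{t,n-t\}^{1-1/d}$ for all $t$. For a random code of fixed dimension $k$ over a sufficiently large field and fixed $t=\binom{a+k-1}{k-1}$, we show that $W\to\binom{a+k}{k-1}$ as $n\to\infty$, so that the $a$th star power of the storage code is an asymptotically optimal retrieval code. For algebraic geometry codes of genus $g$ and fixed degree greater than $2g$, we obtain $W=t+k-1+g-o(1)$ as $t$ and $n-t$ grow. The converse bounds rest on a sharp growth inequality for graded modules.
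\end{abstract}

\section{Introduction}

A private information retrieval (PIR) scheme lets a user download one of $m$ files from a collection of servers while hiding which file is wanted. The problem goes back to Chor, Goldreich, Kushilevitz and Sudan~\cite{CGKS}. In the version studied here, the files are spread over $n$ servers by a linear $[n,k]$ \emph{storage code} $C$, and any $t$ servers may pool their queries. The rate of a scheme is the size of a file divided by the amount of data downloaded. We consider linear schemes for databases with many files, and write their best rate as $1-W/n$. The \emph{loss} $W=W(C,t)$ counts how many of every $n$ downloaded symbols are spent on privacy. It equals $t$ for replicated storage~\cite{SJ}, and $k$ for maximum distance separable (MDS) storage with $t=1$~\cite{BU}.

Freij-Hollanti, Gnilke, Hollanti and Karpuk~\cite{FGHK} gave a scheme in which the user draws queries from a \emph{retrieval code} $D$ and pays for the size of the star product $C\star D$. For generalized Reed--Solomon (GRS) codes its loss is $t+(k-1)$. They contrast this with a pair of generic codes, whose product can have dimension $kt$, and Dinesen et al.~\cite{DFHJR} have since shown that independent random codes over large fields do behave in this way. However, the user sees $C$ before choosing $D$, and in the closing example of~\cite{FGHK} the retrieval code is the storage code itself. How much can be gained by fitting the retrieval code to a storage code that has no special structure? And what does the term $k-1$ measure once we leave the GRS family?

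We show that $k-1$ is a degree, and that $t+(k-1)$ is the one-dimensional case of a Brunn--Minkowski formula. The columns of a GRS code lie on a curve of degree $k-1$. Suppose instead that the columns of $C$ are generic points of a fixed variety $X\subseteq\PP^{k-1}$ of dimension $d\geq1$ and degree $\Delta$, as random points of $X$ over a sufficiently large field are with high probability. Then (Theorem~\ref{thm:variety})
\begin{equation}\label{eq:BM}
W^{1/d}=t^{1/d}+\Big(\frac{\Delta}{d!}\Big)^{1/d}+o(1)\qquad\text{as $t\to\infty$ and $t/n\to0$,}
\end{equation}
and $W-t=\Theta(\min\{t,n-t\}^{1-1/d})$ throughout the range $1\leq t<n$.

A uniformly random code is the case $X=\PP^{k-1}$. Thus a random code of fixed dimension $k\geq 2$ over a sufficiently large field withstands a constant fraction of colluding servers at rate $1-t/n-\Theta(n^{-1/(k-1)})$, which approaches the capacity of replicated storage. For these codes we can be more precise. If $t=\binom{a+k-1}{k-1}$ for a fixed integer $a\geq0$, the retrieval code $D=C\star\cdots\star C$ with $a$ factors has loss $\binom{a+k}{k-1}$, and no linear scheme improves on this by more than $O(n^{-1/(k-1)})$ (Theorem~\ref{thm:random}). In particular, $D=C$ is asymptotically optimal when $t=k$. For algebraic geometry (AG) codes of genus $g$ and degree greater than $2g$, no genericity is needed. We achieve the loss $t+k-1+g$, and show that it is optimal up to $o(1)$ when the degree is fixed and $t,n-t\to\infty$ (Theorem~\ref{thm:AG}).

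Earlier schemes for a prescribed MDS code are due to Tajeddine, Gnilke and El Rouayheb~\cite{TGR}, whose rate under collusion is at most $1/k$, and to Zhang and Ge~\cite{ZG}, whose rate tends to $\binom{n-t}{k}/\binom nk$ as $m\to\infty$. Unlike ours, they apply to every MDS code. For large $n$ the latter has loss close to $kt$ when $t$ is fixed, and rate close to $(1-t/n)^k$ when $t$ is proportional to $n$. Structured non-MDS codes are treated in~\cite{transitive,KLRG}, and our use of star powers follows the same mechanism as the Reed--Muller schemes of~\cite{transitive}. For AG codes, Chen~\cite{Chen} obtained the loss $t+k-1+3g$, or $t+k-1+2g$ under a transitivity assumption; see~\cite{MKH} for related constructions with secure storage.

The main work in this paper is the converse. The rate bounds for MDS storage that we know of depend on the code only through $n$ and $k$. Holzbaur et al.~\cite{HFLH} proved that the loss is at least $t+k-1$ for schemes that are strongly linear, or linear of full support-rank, and Sun and Zhang~\cite{SZ} extended the latter result to faulty servers. Higher rates are possible with few files~\cite{SJ2,STXZ}. The theorem of Mirandola and Z\'emor~\cite{MZ} shows that, outside boundary cases, the star product scheme attains $t+k-1$ only on GRS codes, but it does not say by how much other codes fall short. Our bounds use the geometry of the code, and hold for all linear schemes, with any subpacketization, query distribution and response lengths. They do not cover nonlinear schemes.

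The converse follows from an inequality which may be of independent interest (Theorem~\ref{thm:growth}). Take a graded module over a polynomial ring in $d+1$ variables, generated in degree $0$. If none of its quotients grows by more than a factor $1+d/z$ from degree $0$ to degree $1$, then none grows by more than $1+d/(z+1)$ from degree $1$ to degree $2$. With $1+d/z$ in both places this is a linear form of Pl\"unnecke's inequality, as in Petridis~\cite{Petridis} and Lecouvey~\cite{Lecouvey}, while starting from $z=1$ one recovers a classical consequence of Macaulay's theorem (compare~\cite{EM,CHS}). Our passage from iterated products to~\eqref{eq:BM} is modeled on Ruzsa's treatment of sumsets~\cite{Ruzsa}. The proof of the inequality restricts to a general hyperplane, as in Green~\cite{Green}, and compares the Harder--Narasimhan filtration of a generic fiber with degrees along the base, an idea used in other settings by Langer~\cite{Langer} and Liu~\cite{Liu}.

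\section{Coding-Theoretic Preliminaries}

This section fixes notation and describes the storage codes that we will study.

\subsection{Vector Codes and Star Products}

Let $K$ be an algebraic closure of $\F_q$, and let $[n]=\{1,\ldots,n\}$. All codes are linear, and storage codes have no identically zero coordinate. Extending scalars from $\F_q$ to $K$ changes none of the dimensions or distances below, and we use the same letter for a code and its extension. We write $\dist(C)$ for the minimum distance of $C$. A code $D$ is \emph{$t$-wise independent} if its projection onto any $t$ coordinates is surjective, that is, if $\dist(D^\perp)>t$.

A \emph{vector code} of length $n$ is a subspace $E\subseteq\F_q^{s_1}\oplus\cdots\oplus\F_q^{s_n}$, where $s_j\geq0$, or a subspace of the corresponding space over $K$. We write $E_J$ for its projection onto the blocks indexed by $J\subseteq[n]$, and $E_j$ for $E_{\{j\}}$. For a code $C$ of length $n$, the \emph{star product} $C\star E$ is the span of the words $(c_1e_1,\ldots,c_ne_n)$ with $c\in C$ and $e\in E$. The \emph{star powers} of $C$ are defined by $C^{\star(h+1)}=C\star C^{\star h}$, where $C^{\star0}$ is the repetition code.

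\begin{lemma}\label{lem:indep}
If $A$ is an $N$-wise independent code, $E$ is a vector code, and $I\subseteq[n]$ has $|I|\geq N\geq1$, then
\[
\dim A\star E\geq\frac{N}{|I|}\sum_{j\in I}\dim E_j .
\]
\end{lemma}
\begin{proof}
If $|J|=N$, then $A_J$ contains every standard basis vector, so $(A\star E)_J=\bigoplus_{j\in J}E_j$. Average over all such $J\subseteq I$.
\end{proof}

\subsection{Generic Codes on a Variety}

By a \emph{variety} we mean a geometrically integral closed subvariety $X\subseteq\PP^{k-1}$ of dimension $d\geq1$, defined over $\F_q$ and contained in no hyperplane. Let $\Delta$ be its degree, let $F_h$ be the $K$-space of forms of degree $h$ modulo those vanishing on $X$, and let $H(h)=\dim F_h$. Then $H(1)=k$ and $H(h)\geq h+1$, and for large $h$ the function $H$ is a polynomial with leading term $\Delta h^d/d!$. If the columns $p_1,\ldots,p_n$ of a generator matrix of $C$ represent points of $X$, then
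\[
C^{\star h}=\{(f(p_1),\ldots,f(p_n)):f\in F_h\}.
\]

\begin{definition}\label{def:generic}
The points $p_1,\ldots,p_n$ are \emph{generic on $X$} if, for every $h\geq0$, any $H(h)$ or fewer of them impose independent conditions on $F_h$. An $[n,k]$ code is \emph{generic on $X$} if it has a generator matrix with such columns. It is \emph{generic} if it is generic on $\PP^{k-1}$.
\end{definition}

Equivalently, every $C^{\star h}$ is MDS of dimension $\min\{n,H(h)\}$. A GRS code of dimension $k\geq2$ is generic on the rational normal curve, for which $H(h)=h(k-1)+1$. For $X=\PP^{k-1}$ we have $H(h)=\binom{h+k-1}{k-1}$.

\begin{proposition}\label{prop:generic}
Generic points have the following properties.
\begin{itemize}
\item[(i)] Every generic tuple on $X$ can be extended to a longer generic tuple by a point of $X(K)$.
\item[(ii)] For fixed $X$ and $n$, independent uniform points $p_1,\ldots,p_n\in X(\F_{q^e})$ are generic on $X$ with probability tending to $1$ as $e\to\infty$.
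\item[(iii)] For $n\geq k\geq2$, a uniform $k\times n$ matrix over $\F_q$ generates a generic code with probability at least $1-n^32^n/q$.
\end{itemize}
\end{proposition}
\begin{proof}
For $n$ points, only the degrees $h<n$ need to be checked. Indeed $H(n-1)\geq n$, and once a star power is the whole space, so are all later ones.

For (i), let $p_1,\ldots,p_n$ be generic. For every $h\leq n$ and every $J\subseteq[n]$ with $|J|<H(h)$, choose a nonzero $f\in F_h$ vanishing at $p_j$ for all $j\in J$. Any point at which none of these finitely many forms vanishes will do. Hence the generic tuples form a nonempty open subset of $X^n$, and (ii) follows from the Lang--Weil estimate~\cite{LW}. In (iii), genericity is implied by the nonvanishing of at most $n2^n$ nonzero minors, each of degree at most $n^2$ in the matrix entries, and the Schwartz--Zippel lemma applies.
\end{proof}

\section{Coded Storage and Linear Retrieval}

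The files are matrices $x^1,\ldots,x^m\in\F_q^{b\times k}$. If $p_1,\ldots,p_n$ are the columns of a generator matrix of $C$, then server $j$ stores $y_j^\ell=x^\ell p_j\in\F_q^b$ for all $\ell\in[m]$.

\begin{definition}\label{def:pir}
A \emph{linear PIR scheme} specifies, for each desired index $i\in[m]$, a probability distribution on queries $(Q_1,\ldots,Q_n)$. Here $Q_j=[Q_j^1\cdots Q_j^m]$ with $Q_j^\ell\in\F_q^{s_j\times b}$, and the numbers $s_j\geq0$ may be random. Server $j$ receives $Q_j$ and responds with
\[
r_j=\sum_{\ell=1}^m Q_j^\ell y_j^\ell\in\F_q^{s_j}.
\]
The queries and responses must always determine $x^i$. The scheme is \emph{$t$-private} if, for every set $T$ of $t$ servers, the distribution of $(Q_j)_{j\in T}$ does not depend on $i$. Its \emph{rate} is $bk/\E[s_1+\cdots+s_n]$.
\end{definition}

We always assume $1\leq t<n$, so the rate of a $t$-private scheme does not depend on $i$. The linear schemes of~\cite{FGHK} are those in which all $s_j$ equal a fixed number of iterations. Random $s_j$ also cover the finer notion of rate mentioned there, in which zero queries are free.

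\begin{definition}
Let $R_m(C,t)$ be the supremum of the rates of $t$-private linear schemes for $m$ files, over all $b\geq1$. We put
\[
R(C,t)=\inf_m R_m(C,t)\qquad\text{and}\qquad W(C,t)=n\,(1-R(C,t)).
\]
\end{definition}

Except in Section~\ref{sec:example}, our schemes are instances of the star product scheme.

\begin{theorem}[{\cite{FGHK} and \cite[Theorem 2]{transitive}}]\label{thm:star}
Let $C$ be any storage code and $D\subseteq K^n$ a $t$-wise independent code. If $\dist(C\star D)>c$, then $W(C,t)\leq n-c$.
\end{theorem}

The cited theorem takes $C$ and $D$ over the same finite field. To apply it, let $D$ be defined over $\F_{q^e}$ and regard $e$ rows of a file as one row over $\F_{q^e}$. This does not alter the stored data, since $C$ is defined over $\F_q$. Each response symbol becomes $e$ linear responses over $\F_q$, so the rate is unchanged.

\section{A Growth Inequality for Star Products}

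Our aim in this section is to bound $\dim C^{\star h}\star Y$ for large $h$, given that $C\star Y$ is not much larger than $Y$. We work over $K$.

\subsection{Kronecker Modules}

Let $V$ be a finite-dimensional $K$-space. A \emph{Kronecker $V$-module} over a field $F\supseteq K$ is a pair $A=(A_0,A_1)$ of finite-dimensional $F$-spaces with a $K$-linear map $V\to\Hom_F(A_0,A_1)$. Unless stated otherwise, $F=K$. For $Y\subseteq A_0$, let $VY$ be the span of all $vy$ with $v\in V$ and $y\in Y$. A submodule is a pair of subspaces $(A_0',A_1')$ with $VA_0'\subseteq A_1'$.

\begin{definition}
For real $\kappa\geq0$, the module $A$ is \emph{$\kappa$-bounded} if every quotient $B$ of $A$ satisfies $\dim B_1\leq\kappa\dim B_0$. It is \emph{semistable of ratio $\kappa$} if, in addition, $A_0\neq0$ and $\dim A_1=\kappa\dim A_0$.
\end{definition}

Given the last equality, $A$ is $\kappa$-bounded exactly when every submodule satisfies $\dim A_1'\geq\kappa\dim A_0'$. This is the usual semistability of quiver representations~\cite{King}, and the next facts are standard.

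\begin{lemma}\label{lem:kron}
Bounded modules have the following properties.
\begin{itemize}
\item[(i)] Quotients, extensions and finite direct sums of $\kappa$-bounded modules are $\kappa$-bounded. A $\kappa$-bounded module satisfies $VA_0=A_1$.
\item[(ii)] If $VA_0=A_1$, then $A$ has a \emph{Harder--Narasimhan filtration} $0=A^0\subset\cdots\subset A^r=A$, whose factors $A^i/A^{i-1}$ are semistable of ratios $0\leq\lambda_1<\cdots<\lambda_r$.
\item[(iii)] Let $V\otimes\cA_0\to\cA_1$ be a map of vector bundles on an integral scheme of finite type over $K$. If the fiber of $(\cA_0,\cA_1)$ at the generic point is $\kappa$-bounded, then so are its fibers at the closed points of a dense open set.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), a quotient of an extension is an extension of quotients, and $(0,A_1/VA_0)$ is a quotient of $A$. For (ii), among the nonzero $Y\subseteq A_0$ that minimize $\dim VY/\dim Y$, take one of largest dimension. Put $A^1=(Y,VY)$ and continue with $A/A^1$.

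For (iii), note first that boundedness survives a finite field extension $F'/F$, because a quotient of $A\otimes_FF'$ is, over $F$, a quotient of a direct sum of copies of $A$. Now fix dimensions $b_1>\kappa b_0$. The quotients of the fibers with these dimensions are parametrized by a closed subscheme of a product of two Grassmann bundles. It has no point over any finite extension of the function field, so its image in the base is a proper closed set. Only finitely many pairs $(b_0,b_1)$ occur.
\end{proof}

For a torsion-free sheaf $\cF\neq0$ on $\PP^d$, let $\mu(\cF)=\deg\cF/\rk\cF$. Semistability of sheaves always refers to this slope. We need the following known result, which holds in every characteristic.

\begin{theorem}[{\cite{MR,RR}; see \cite[\S6]{Langer}}]\label{thm:tensor}
Let $\cQ=T_{\PP^d}(-1)$, a stable bundle of rank $d$ and degree $1$ on $\PP^d_K$. If $\cF$ is a semistable torsion-free sheaf, then $\cQ\otimes\cF$ is semistable of slope $\mu(\cF)+1/d$.
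\end{theorem}

Indeed, the cotangent bundle of $\PP^d$ is stable of negative degree, so semistable sheaves on $\PP^d$ are strongly semistable~\cite{MR}, and tensor products preserve strong semistability~\cite{RR}.

\begin{lemma}\label{lem:slope}
Let $\cB_0,\cB_1$ be nonzero torsion-free sheaves on $\PP^d$, and let $\cQ\otimes\cB_0\to\cB_1$ be a map whose generic fiber is a semistable Kronecker module. Then $\mu(\cB_1)\geq\mu(\cB_0)+1/d$.
\end{lemma}
\begin{proof}
For real $a$, let $\cF^{\geq a}$ be the member of the slope filtration of $\cF$ that collects the semistable factors of slope at least $a$. By Theorem~\ref{thm:tensor}, all the factors of $\cQ\otimes\cB_0^{\geq a}$ have slope at least $a+1/d$, so this sheaf maps into $\cB_1^{\geq a+1/d}$. Semistability of the generic fiber gives
\[
\frac{\rk\cB_1^{\geq a+1/d}}{\rk\cB_1}\geq\frac{\rk\cB_0^{\geq a}}{\rk\cB_0}\qquad\text{for all $a$.}
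\]
The claim follows, since $\mu(\cF)$ is the mean of the probability distribution on $\mathbb R$ whose tail function is $a\mapsto\rk\cF^{\geq a}/\rk\cF$.
\end{proof}

\subsection{The Inequality}

Let $\dim V=d+1$ and $S=\Sym V$. A \emph{graded module} will mean a graded $S$-module $M=\bigoplus_{j\geq0}M_j$ generated by the finite-dimensional space $M_0$. We put $m_j=\dim M_j$, and write $M[j]$ for the Kronecker module $(M_j,M_{j+1})$. Since $S$ is commutative, $M[j+1]$ is a quotient of $V\otimes M[j]$, a direct sum of copies of $M[j]$. This gives Pl\"unnecke's inequality in the form
\begin{equation}\label{eq:plunnecke}
M[j]\text{ is $\kappa$-bounded}\quad\Longrightarrow\quad M[j+1]\text{ is $\kappa$-bounded}.
\end{equation}
When $\kappa>1$, the growth ratio must in fact drop by a definite amount.

\begin{theorem}\label{thm:growth}
Let $d\geq1$ and let $z>0$ be real. If $M[0]$ is $(1+\frac dz)$-bounded, then $M[1]$ is $(1+\frac d{z+1})$-bounded.
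\end{theorem}

The theorem is sharp for every positive integer $z$. Starting from the $(d+1)$-bounded module $S[0]$, it shows that $S[j]$ is $(1+\frac{d}{j+1})$-bounded, and this number is exactly $\dim S_{j+1}/\dim S_j$.

\begin{proof}
For $d\geq0$ define
\[
f_d(\lambda)=\lambda\quad(0\leq\lambda\leq1),\qquad f_d(\lambda)=1+\frac{d(\lambda-1)}{d+\lambda-1}\quad(\lambda>1).
\]
This function is concave and nondecreasing, and $f_d(1+\frac dz)=1+\frac d{z+1}$. We prove the following statement by induction on $d\geq0$.
\begin{quote}
$(*)$ Suppose that $M[0]$ has a filtration with semistable factors $B^i$ of ratios $\lambda_i$, and let $u_i=\dim B_1^i$. Then $m_2\leq\sum_i u_if_d(\lambda_i)$.
\end{quote}
This implies the theorem. If $M[0]$ is $\kappa$-bounded, then all the ratios in its Harder--Narasimhan filtration are at most $\kappa$, so $m_2\leq f_d(\kappa)m_1$. Applying this to $M/SY$ for each subspace $Y\subseteq M_1$ gives $\dim M_2/VY\leq f_d(\kappa)\dim M_1/Y$, as required.

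If $(A^i)$ is the filtration in $(*)$, then $A_1^i=VA_0^i$ by Lemma~\ref{lem:kron}(i). Thus the submodules $SA_0^i$ filter $M$, and the degree $0$ and $1$ parts of the $i$th factor form $B^i$. It therefore suffices to show that $m_2\leq f_d(\kappa)m_1$ when $M[0]$ is semistable of ratio $\kappa$. For $\kappa\leq1$ this follows from~\eqref{eq:plunnecke}, which also settles the case $d=0$. From now on let $d\geq1$ and $\kappa=1+d/z$ with $z>0$.

\medskip
1. \emph{The family of hyperplane sections.} Let $P\cong\PP^d$ be the space of lines in $V$, so that $\cQ=(V\otimes\cO)/\cO(-1)$. Put
\[
\cA_0=M_0\otimes\cO,\qquad \cA_1=\operatorname{coker}\big(M_0\otimes\cO(-1)\to M_1\otimes\cO\big).
\]
Multiplication induces a map $V\otimes\cA_0\to\cA_1$ which factors through $\cQ\otimes\cA_0$. The fiber of $\cA=(\cA_0,\cA_1)$ at $[v]\in P$ is $(M/vM)[0]$.

Take the Harder--Narasimhan filtration of the generic fiber, with ratios $\lambda_1<\cdots<\lambda_r$. Let $\cA^i\subseteq\cA$ consist of the local sections whose generic value lies in its $i$th step. Then $\cA^0$ is the torsion of $\cA$, and each $\cB^i=\cA^i/\cA^{i-1}$ is a pair of torsion-free sheaves with a map $\cQ\otimes\cB^i_0\to\cB^i_1$.

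By Lemma~\ref{lem:kron}(iii), there is a dense open set $P^\circ$ on which $\cA^0$ vanishes and each $\cB^i$ is locally free with semistable fibers of ratio $\lambda_i$. The fibers of $\cB^r$ are quotients of $M[0]$, so all $\lambda_i\leq\kappa$. Write $\chi(\cF)=\deg\cF+\rk\cF$, and put
\[
c_i=\chi(\cB_0^i),\qquad u_i=\rk\cB_1^i,\qquad u=\sum_iu_i .
\]
Then $\sum_ic_i=m_0$, and for $[v]\in P^\circ$ we have
\begin{equation}\label{eq:u}
u=\dim M_1/vM_0\geq m_1-m_0=\frac{d}{z}\,m_0=\frac{d}{z+d}\,m_1>0 .
\end{equation}
Lemma~\ref{lem:slope} gives
\begin{equation}\label{eq:lower}
\chi(\cB_1^i)\geq\lambda_ic_i+u_i/d
\end{equation}
when $u_i>0$. When $u_i=0$, both sides of~\eqref{eq:lower} are zero.

\medskip
2. \emph{Restriction to a line.} We claim that
\begin{equation}\label{eq:upper}
\sum_{i\geq l}\chi(\cB_1^i)\leq\kappa\sum_{i\geq l}c_i\qquad(1\leq l\leq r).
\end{equation}
A torsion-free sheaf is locally free outside a set of codimension at least two. So there is a line $L\subseteq P$ which meets $P^\circ$ and along which all the $\cB^i$ are locally free. Restricting $\cA^{l-1}/\cA^0$, $\cA/\cA^0$ and $\cA/\cA^{l-1}$ to $L$ gives an exact sequence of pairs of vector bundles
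\[
0\to\cG\to\cE\to\cF\to0 .
\]
Every $v\in V$ acts on this sequence, so its cohomology sequence consists of Kronecker $V$-modules. The bundles in $\cE$ and $\cF$ are globally generated and thus have no $H^1$. We obtain an exact sequence
\begin{equation}\label{eq:les}
H^0(\cE)\to H^0(\cF)\to H^1(\cG)\to0 .
\end{equation}
We show that both outer terms are $\kappa$-bounded.

The kernel of $M_1\otimes\cO_L\to\cA_1|_L$ is a quotient of $M_0\otimes\cO_L(-1)$, and the kernel of $\cA_1|_L\to\cE_1$ has finite support. Neither kernel has any $H^1$, so $M_1\to H^0(\cE_1)$ is surjective. As $H^0(\cE_0)=M_0$, the module $H^0(\cE)$ is a quotient of $M[0]$ and is $\kappa$-bounded.

Next, choose a finite set $Z\subseteq L\cap P^\circ$ so large that $H^1(\cG(Z))=0$. The sequence $0\to\cG\to\cG(Z)\to\cG(Z)|_Z\to0$ presents $H^1(\cG)$ as a quotient of the direct sum of the fibers of $\cG$ at the points of $Z$. Each of these fibers is an iterated extension of semistable modules of ratios $\lambda_i\leq\kappa$. Hence $H^1(\cG)$ is $\kappa$-bounded.

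By~\eqref{eq:les} and Lemma~\ref{lem:kron}(i), the module $H^0(\cF)$ is $\kappa$-bounded. By Riemann--Roch on $L$, its two dimensions are $\sum_{i\geq l}c_i$ and $\sum_{i\geq l}\chi(\cB_1^i)$. This proves~\eqref{eq:upper}.

\medskip
3. \emph{The average ratio.} By~\eqref{eq:lower} and~\eqref{eq:upper},
\[
\sigma_l:=\sum_{i\geq l}\big((\kappa-\lambda_i)c_i-u_i/d\big)\geq0\qquad(1\leq l\leq r).
\]
Since $u>0$, the largest ratio $\lambda_r$ is positive, so $u_r>0$. Then $\sigma_r\geq0$ forces $\lambda_r<\kappa$. The weights $w_i=1/(\kappa-\lambda_i)$ are therefore positive and increasing. With $w_0=0$, summation by parts gives
\[
0\leq\sum_{l=1}^r(w_l-w_{l-1})\sigma_l=m_0-\frac1d\sum_i\frac{u_i}{\kappa-\lambda_i}.
\]
Let $\bar\lambda=\sum_iu_i\lambda_i/u$. By convexity, $m_0\geq u/(d(\kappa-\bar\lambda))$. Together with~\eqref{eq:u}, this yields $\kappa-\bar\lambda\geq1/z$, that is,
\[
\bar\lambda\leq1+\frac{d-1}{z}.
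\]

\medskip
4. \emph{Induction.} Fix $[v]\in P^\circ$. Apply $(*)$ to the module $M/vM$ over $\Sym(V/Kv)$, with the filtration given by the fibers of the $\cA^i$. As $f_{d-1}$ is concave and nondecreasing,
\[
\dim M_2/vM_1\leq\sum_iu_if_{d-1}(\lambda_i)\leq uf_{d-1}(\bar\lambda)\leq u\Big(1+\frac{d-1}{z+1}\Big).
\]
Moreover $(vM_0,vM_1)$ is a quotient of $M[0]$, so $\dim vM_1\leq\kappa(m_1-u)$. Adding these bounds and using~\eqref{eq:u} again, we find
\[
m_2\leq\kappa m_1-\frac{z+d}{z(z+1)}\,u\leq\Big(1+\frac dz-\frac d{z(z+1)}\Big)m_1=\Big(1+\frac d{z+1}\Big)m_1 .
\]
This proves $(*)$.
\end{proof}

\subsection{Iterated Star Products}

If the columns of $C$ lie on a variety of dimension $d$, we want to use Theorem~\ref{thm:growth} with $d+1$ variables rather than $k$. The next statement allows this. For real $\alpha\geq0$ put
\[
\Phi(\alpha)=\binom{\alpha+d}{d}=\prod_{i=1}^d\frac{\alpha+i}{i},\qquad\text{so that}\qquad\frac{\Phi(\alpha+1)}{\Phi(\alpha)}=1+\frac d{\alpha+1}.
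\]

\begin{corollary}\label{cor:growth}
Let $V\subseteq C$ be a subcode over $K$ of dimension $d+1\geq2$ such that
\begin{equation}\label{eq:reduction}
V\star C^{\star\rho}=C^{\star(\rho+1)}
\end{equation}
for some integer $\rho\geq0$. Let $\alpha\geq0$ and $\kappa=1+d/(\alpha+1)$. If $Y$ is a vector code for which $(Y,C\star Y)$ is a $\kappa$-bounded Kronecker $C$-module, then for all $h\geq\max\{\rho,1\}$,
\[
\dim C^{\star h}\star Y\leq\kappa^{\rho-1}\,\frac{\Phi(\alpha+h-\rho)}{\Phi(\alpha)}\,\dim C\star Y .
\]
\end{corollary}
\begin{proof}
The spaces $M_j=C^{\star j}\star Y$ form a graded module over $\Sym C$, and~\eqref{eq:plunnecke} gives $m_{j+1}\leq\kappa m_j$ for all $j$. By~\eqref{eq:reduction}, we have $VM_j=M_{j+1}$ for $j\geq\rho$.

We claim that $M[\rho]$ is $\kappa$-bounded as a Kronecker $V$-module. Otherwise, the last factor of its Harder--Narasimhan filtration is a semistable module $B=(M_\rho/Z,M_{\rho+1}/VZ)$ of ratio $\lambda>\kappa$, with $Z\neq M_\rho$. Multiplication by a basis of $C^{\star\rho}$, of size $e$ say, defines a map of Kronecker $V$-modules $M[0]\to B^{\oplus e}$. Its kernel is
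\[
N_0=\{w\in M_0:C^{\star\rho}\star w\subseteq Z\},\qquad N_1=\{w\in M_1:C^{\star\rho}\star w\subseteq VZ\}.
\]
For $w\in N_0$ we have $C^{\star\rho}\star C\star w=V\star C^{\star\rho}\star w\subseteq VZ$. So $(N_0,N_1)$ is a $C$-submodule of $M[0]$, and hence $\dim M_1/N_1\leq\kappa\dim M_0/N_0$. But $B^{\oplus e}$ is semistable of ratio $\lambda$, so $\dim M_1/N_1\geq\lambda\dim M_0/N_0$. Thus $N_0=M_0$, which contradicts $Z\neq M_\rho$.

Repeated use of Theorem~\ref{thm:growth} over $\Sym V$, starting in degree $\rho$, now gives
\[
m_{\rho+j+1}\leq\frac{\Phi(\alpha+j+1)}{\Phi(\alpha+j)}\,m_{\rho+j}\qquad(j\geq0).
\]
Use the factor $\kappa$ for the first $\rho$ steps and these factors thereafter. The product of the factors from degree $0$ to degree $h$ is $\kappa^\rho\Phi(\alpha+h-\rho)/\Phi(\alpha)$. The first factor is $\kappa$, also when $\rho=0$, and omitting it gives the stated bound on $m_h$ in terms of $m_1$.
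\end{proof}

\section{A General Rate Bound for Coded Storage with Colluding Servers}

We now derive an upper bound on the rate of every linear scheme, for an arbitrary storage code. We first extract a pair of vector codes from the scheme, and then estimate their star products with $C$.

\subsection{From Schemes to Pairs of Codes}

Call vector codes $D\subseteq E$ a \emph{$t$-pair} if $D_T=E_T$ for every set $T$ of $t$ servers. In the star product scheme, $D$ is the retrieval code and $E=\F_q^n$.

\begin{lemma}\label{lem:pairs}
Let $\beta\geq0$, and suppose that every $t$-pair satisfies
\[
\dim C\star E-\dim C\star D\leq\beta\sum_{j=1}^n\dim E_j .
\]
Then $R_m(C,t)\leq\beta+k\binom nt/m$ for all $m$, and hence $R(C,t)\leq\beta$.
\end{lemma}
\begin{proof}
Consider a $t$-private scheme with finite expected download $\Lambda$. Stack the matrices $Q_1^\ell,\ldots,Q_n^\ell$ vertically, and let $E^\ell$ be the resulting column space. As $x^\ell$ varies, its contribution to $(r_1,\ldots,r_n)$ ranges over $C\star E^\ell$. Put $D^i=E^1+\cdots+E^i$ and $D^0=0$. When file $i$ is desired, no nonzero $x^i$ can have its contribution in $C\star D^{i-1}$, since the earlier files could then cancel it. So in that case
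\begin{equation}\label{eq:decode}
\dim C\star D^i-\dim C\star D^{i-1}\geq bk .
\end{equation}

For $|T|=t$, the number $\dim D^i_T$ is a function of the queries sent to $T$, so its expectation does not depend on which file is desired. Let
\[
\varepsilon_i=\sum_{|T|=t}\big(\dim D_T^i-\dim D_T^{i-1}\big).
\]
By telescoping, $\sum_i\E\varepsilon_i\leq\binom nt\Lambda$. Choose $i$ with $\E\varepsilon_i\leq\binom nt\Lambda/m$, and draw the queries for file $i$. By adding at most $\varepsilon_i$ words of $D^i$ to $D^{i-1}$, we obtain a code $D$ such that $D\subseteq D^i$ is a $t$-pair. Each added word raises the dimension of the product with $C$ by at most $k$. So~\eqref{eq:decode} and the hypothesis give $bk\leq\beta\sum_js_j+k\varepsilon_i$. Take expectations and divide by $\Lambda$.
\end{proof}

We say that $C$ is \emph{$(u,\kappa)$-expanding on $I\subseteq[n]$} if every vector code $D$ supported on $I$ satisfies
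\[
\dim C\star D\geq\kappa\,\E_U\dim D_U ,
\]
where $U$ is a uniformly random $u$-element subset of $I$.

\begin{proposition}\label{prop:expand}
Let $1\leq u\leq t<n$ and $\kappa\geq1$. If $C$ is $(u,\kappa)$-expanding on every set of $n-t+u$ servers, then
\begin{equation}\label{eq:converse}
W(C,t)\geq t+(\kappa-1)\,u\cdot\frac{n-t}{n-t+\kappa u}.
\end{equation}
\end{proposition}
\begin{proof}
Let $D\subseteq E$ be a $t$-pair and put $\gamma=\dim C\star E-\dim C\star D$. Fix $I$ of size $n-t+u$, and let $D'\subseteq D$ and $E'\subseteq E$ consist of the words supported on $I$. For $U\subseteq I$ of size $u$, let $E'(U)$ consist of the words of $E'$ that vanish on $U$. The set $U\cup([n]\setminus I)$ has $t$ elements, so the pair property gives
\[
D'_U=E'_U\qquad\text{and}\qquad E=D+E'(U)=D+E'.
\]
It follows that $\gamma\leq\dim C\star E'-\dim C\star D'$, and also that
\[
\gamma\leq\dim C\star E'(U)\leq\sum_{j\in I\setminus U}\dim E'(U)_j=\sum_{j\in I\setminus U}\big(\dim E'_{U\cup\{j\}}-\dim E'_U\big).
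\]
Let $\varphi(a)$ be the average of $\dim E'_J$ over the $a$-element subsets $J\subseteq I$. Since $J\mapsto\dim E'_J$ is submodular, $\varphi$ is concave, and $\varphi(0)=0$. Averaging the last display over $U$ gives
\[
\gamma\leq(n-t)\big(\varphi(u+1)-\varphi(u)\big)\leq(n-t)\,\varphi(u)/u .
\]
Expansion gives $\dim C\star D'\geq\kappa\varphi(u)$. Therefore
\[
\sum_{j\in I}\dim E_j\geq\dim C\star E'\geq\gamma+\kappa\varphi(u)\geq\frac{n-t+\kappa u}{n-t}\,\gamma .
\]
Now average over $I$ and apply Lemma~\ref{lem:pairs}. We get $nR(C,t)\leq(n-t)(n-t+u)/(n-t+\kappa u)$, which is~\eqref{eq:converse}.
\end{proof}

By Lemma~\ref{lem:indep}, every storage code is $(1,1)$-expanding on every nonempty set, so $W(C,t)\geq t$ always holds.

\subsection{The Rate Bound}

\begin{theorem}\label{thm:converse}
Let $C$ be a storage code with a subcode over $K$ of dimension $d+1\geq2$ satisfying~\eqref{eq:reduction}. Let $1\leq u\leq t<n$ and $h\geq\max\{\rho,1\}$, and suppose that $C^{\star h}$ is $N$-wise independent, where $1\leq N\leq n-t+u$. If $\alpha\geq0$ and $\kappa=1+d/(\alpha+1)$ satisfy
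\begin{equation}\label{eq:condition}
u\,\kappa^\rho\,\Phi(\alpha+h-\rho)\leq N\,\Phi(\alpha),
\end{equation}
then the bound~\eqref{eq:converse} holds.
\end{theorem}
\begin{proof}
We verify the hypothesis of Proposition~\ref{prop:expand}. Let $D$ be supported on a set $I$ of size $n-t+u$, and extend scalars to $K$. Choose a subspace $Y\subseteq D$ that minimizes $\dim C\star Y-\kappa\dim Y$. Comparing $Y$ with its subspaces shows that $(Y,C\star Y)$ is $\kappa$-bounded. Comparing $Y$ with $D$ gives
\[
\dim C\star D\geq\dim C\star Y+\kappa\dim D/Y .
\]
Let $w$ be the average of $\dim Y_j$ over $j\in I$. By Lemma~\ref{lem:indep}, Corollary~\ref{cor:growth} and~\eqref{eq:condition},
\[
Nw\leq\dim C^{\star h}\star Y\leq\frac{N}{\kappa u}\dim C\star Y .
\]
Thus $\dim C\star D\geq\kappa(uw+\dim D/Y)$. Since $\dim D_U\leq\sum_{j\in U}\dim Y_j+\dim D/Y$ for every $U$, the right-hand side is at least $\kappa\,\E_U\dim D_U$.
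\end{proof}

The hypotheses concern only $C$ and finitely many of its star powers. In particular, they do not involve the subpacketization $b$.

\section{Private Information Retrieval from Generic and AG Codes}

We now construct retrieval codes whose loss asymptotically matches Theorem~\ref{thm:converse}.

\subsection{Retrieval Codes from Star Powers}

Fix a variety $X$. For $t\geq1$, let $h$ be the least integer $h\geq0$ with $H(h)\geq t$, and put $\Gamma(t)=H(h+1)-H(h)$. Since $H$ is eventually a polynomial with leading term $\Delta h^d/d!$, we have
\begin{equation}\label{eq:Gamma}
\Gamma(t)=(1+o(1))\,d\Big(\frac\Delta{d!}\Big)^{1/d}t^{1-1/d}\qquad(t\to\infty).
\end{equation}

\begin{proposition}\label{prop:scheme}
Let $C$ be generic on $X$ and let $1\leq t<n$.
\begin{itemize}
\item[(i)] There is a $t$-wise independent code $D\subseteq K^n$ with $\dist(C\star D)>n-t-\Gamma(t)$, and so $W(C,t)\leq t+\Gamma(t)$. If $t=H(h)$, one may take $D=C^{\star h}$.
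\item[(ii)] We also have $W(C,t)\leq t+\max_{1\leq c\leq n-t}\Gamma(c)$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) By Proposition~\ref{prop:generic}(i), we can add $H(h)-t$ auxiliary points to the columns of $C$ so that the whole tuple is generic. Let $D$ consist of the evaluations at $p_1,\ldots,p_n$ of the forms in $F_h$ that vanish at the auxiliary points. Any $t$ columns together with the auxiliary points impose independent conditions on $F_h$, so $D$ is $t$-wise independent.

Every word of $C\star D$ comes from a form in $F_{h+1}$ that vanishes at the auxiliary points. If the word has at least $t+\Gamma(t)$ zeros, then the form vanishes at $H(h+1)$ points of a generic tuple, and is zero.

(ii) Let $\Gamma^*$ be the maximum in the statement and put $c=n-t-\Gamma^*$. We may assume $c\geq1$, as $W(C,t)\leq n$. By (i), there is a $c$-wise independent code $D'$ with $\dist(C\star D')>n-c-\Gamma(c)\geq t$. Then $D=(C\star D')^\perp$ is $t$-wise independent. Moreover $C\star D\subseteq D'^\perp$, so $\dist(C\star D)>c$, and Theorem~\ref{thm:star} applies.
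\end{proof}

\subsection{Generic Storage Codes}

We begin with $X=\PP^{k-1}$. By Proposition~\ref{prop:generic}(iii), the next theorem covers almost all $[n,k]$ codes once $q$ is large compared with $n^32^n$.

\begin{theorem}\label{thm:random}
Fix $k\geq2$ and $t\geq1$, and let $a\geq0$ be the real number with $t=\binom{a+k-1}{k-1}$. Every generic $[n,k]$ code $C$ with $n>t$ satisfies
\[
W(C,t)\geq\binom{a+k}{k-1}-O\big(n^{-1/(k-1)}\big),
\]
where the constant depends only on $k$ and $t$. If $a$ is an integer, then the retrieval code $D=C^{\star a}$ gives $W(C,t)\leq\binom{a+k}{k-1}$.
\end{theorem}
\begin{proof}
Here $d=k-1$ and $H=\Phi$, so $t=\Phi(a)$ and $\binom{a+k}{k-1}=\Phi(a+1)$. The upper bound is Proposition~\ref{prop:scheme}(i).

For the lower bound we may assume that $n$ is large. In Theorem~\ref{thm:converse}, take $V=C$, $\rho=0$ and $u=t$. Let $h=\Theta(n^{1/d})$ be the largest integer with $\Phi(h)\leq n$, and put
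\[
N=\Phi(h),\qquad\alpha=a+\frac{(a+1)(a+1+d)}{h+1}\leq a+1 .
\]
The derivative of $\log\Phi$ at $\xi$ lies between $d/(\xi+d)$ and $d/(\xi+1)$. Hence
\[
\log\frac{\Phi(h+\alpha)}{\Phi(h)}\leq\frac{(a+1)d}{h+1}=\frac{(\alpha-a)d}{a+1+d}\leq\log\frac{\Phi(\alpha)}{\Phi(a)},
\]
which is~\eqref{eq:condition}. We conclude that
\[
W(C,t)\geq t+\frac{dt}{\alpha+1}\big(1-O(1/n)\big)=\Phi(a+1)-O(1/h).\qedhere
\]
\end{proof}

For a general variety we let $t$ grow. Part (i) of the next theorem is equivalent to~\eqref{eq:BM}.

\begin{theorem}\label{thm:variety}
Fix a variety $X\subseteq\PP^{k-1}$ of dimension $d\geq1$ and degree $\Delta$ over $\F_q$. Let $C$ range over the $[n,k]$ codes, over finite extensions of $\F_q$, that are generic on $X$.
\begin{itemize}
\item[(i)] If $t\to\infty$ and $t/n\to0$, then
\[
W(C,t)=t+(1+o(1))\,d\Big(\frac\Delta{d!}\Big)^{1/d}t^{1-1/d}.
\]
\item[(ii)] For all $1\leq t<n$ we have $W(C,t)=t+\Theta\big(\min\{t,n-t\}^{1-1/d}\big)$.
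\end{itemize}
The estimates are uniform in $C$, with constants depending only on $X$, and only on $k$ when $X=\PP^{k-1}$.
\end{theorem}
\begin{proof}
The upper bounds follow from Proposition~\ref{prop:scheme} and~\eqref{eq:Gamma}. For the lower bounds, choose $d+1$ linear forms over $K$ with no common zero on $X$. By the Nullstellensatz, the ideal that they generate in $\bigoplus_hF_h$ contains $F_{\rho+1}$ for some $\rho$ depending only on $X$, and $\rho=0$ works for $X=\PP^{k-1}$. Their evaluations span a subcode of dimension $d+1$ satisfying~\eqref{eq:reduction}.

(i) Fix $\eta>0$. Let $h$ be the largest integer with $H(h)\leq n$, and take
\[
u=t,\qquad N=H(h),\qquad\alpha=(1+\eta)\,(d!\,t/\Delta)^{1/d}.
\]
Then $\alpha\to\infty$, $\alpha/h\to0$ and $\kappa\to1$. Therefore
\[
\frac{N\,\Phi(\alpha)}{\kappa^\rho\,\Phi(\alpha+h-\rho)}=(1+o(1))\frac{\Delta\alpha^d}{d!}=(1+o(1))(1+\eta)^d\,t ,
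\]
and~\eqref{eq:condition} eventually holds. Theorem~\ref{thm:converse} gives $W(C,t)-t\geq(1-o(1))\,dt/\alpha$. As $\eta$ is arbitrary, (i) follows.

(ii) Put $\nu=\min\{t,n-t\}$, and suppose first that $\nu$ is large in terms of $X$. Let $h=\Theta(\nu^{1/d})$ be the largest integer with $H(h)\leq\nu$, and take
\[
N=H(h),\qquad\alpha=h,\qquad u=\lfloor2^{-d}(d+1)^{-\rho}N\rfloor=\Theta(\nu).
\]
Since $\kappa\leq d+1$ and $\Phi(2h)\leq2^d\Phi(h)$, condition~\eqref{eq:condition} holds. As $u\leq N\leq\nu$, Theorem~\ref{thm:converse} gives
\[
W(C,t)-t\geq\frac{du}{(h+1)(d+2)}=\Omega(\nu^{1-1/d}).
\]
For bounded $\nu$, note that $C$ is $2$-wise independent. By Lemma~\ref{lem:indep} it is $(1,2)$-expanding on every set of at least two servers, and Proposition~\ref{prop:expand} gives $W(C,t)-t\geq1/3$.
\end{proof}

\subsection{Algebraic Geometry Codes}

On a smooth curve we can allow any set of evaluation points, and the bounds become explicit. The retrieval code is found by avoiding translates of the theta divisor, in the spirit of the Riemann--Roch systems of~\cite{CCX}.

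\begin{theorem}\label{thm:AG}
Let $p_1,\ldots,p_n$ be distinct rational points of a smooth, projective, geometrically connected curve of genus $g$ over $\F_q$. Let $C$ be the $[n,k]$ code obtained by evaluating at these points the sections of a line bundle $\cL$ of degree $\Delta$, where $2g<\Delta<n$, so that $\Delta=k-1+g$. Then for all integers $1\leq u\leq t<n$,
\[
t+\Delta\Big(1-\frac{2\Delta}{u}-\frac{3u}{n-t}\Big)\leq W(C,t)\leq t+\Delta .
\]
In particular, $W(C,t)=t+(1-o(1))(k-1+g)$ whenever $\min\{t,n-t\}/\Delta\to\infty$.
\end{theorem}
\begin{proof}
For the upper bound we may assume $t+\Delta<n$. Write $p_J=\sum_{j\in J}p_j$. We seek a line bundle $\cN$ of degree $g+t-1$ over $K$ such that none of the bundles
\[
\cN(-p_T)\quad(|T|=t),\qquad\cL\otimes\cN(-p_J)\quad(|J|=t+\Delta)
\]
has a nonzero section. They all have degree $g-1$, and the effective classes form a proper closed subset of $\Pic^{g-1}$. So we exclude finitely many proper closed subsets of the irreducible variety $\Pic^{g+t-1}$, and $\cN$ exists.

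Let $D$ be the evaluation code of $\cN$. By Riemann--Roch, $H^1(\cN(-p_T))=0$, so $D$ is $t$-wise independent. A nonzero word of $C\star D$ comes from a section of $\cL\otimes\cN$ and thus has fewer than $t+\Delta$ zeros. Theorem~\ref{thm:star} gives $W(C,t)\leq t+\Delta$.

For the lower bound, we may assume that the expression in parentheses is positive, since $W(C,t)\geq t$. As $\Delta>2g$, the maps $\Sym^hH^0(\cL)\to H^0(\cL^h)$ are surjective~\cite{Mumford}, so $C^{\star h}$ is the evaluation code of $\cL^h$. A base-point-free pencil $V\subseteq H^0(\cL)$ over $K$ gives an exact sequence
\[
0\to\cL\to V\otimes\cL^2\to\cL^3\to0 .
\]
Since $H^1(\cL)=0$, condition~\eqref{eq:reduction} holds with $d=1$ and $\rho=2$.

Put $N=n-t$ and $h=\lfloor N/\Delta\rfloor+2$. Then $h\Delta-N>2g$, so $C^{\star h}$ is $N$-wise independent. Let
\[
\varepsilon=\frac\Delta u\Big(1-\frac{2\Delta}u-\frac uN\Big),\qquad\alpha=\frac1\varepsilon-1,\qquad\kappa=1+\varepsilon ,
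\]
and note that $0<\varepsilon<\Delta/u<1/2$. Here $\Phi(\xi)=\xi+1$, so
\[
\frac{u\,\kappa^2\,\Phi(\alpha+h-2)}{N\,\Phi(\alpha)}\leq\kappa^2\Big(\frac uN+\frac{\varepsilon u}\Delta\Big)=\kappa^2\Big(1-\frac{2\Delta}u\Big)\leq(1+\varepsilon)^2(1-2\varepsilon)\leq1 .
\]
Theorem~\ref{thm:converse} now gives $W(C,t)-t\geq\varepsilon u(1-2u/N)\geq\varepsilon u-2\Delta u/N$, which is the lower bound. For the last assertion, take $u=\lceil(\Delta\min\{t,n-t\})^{1/2}\rceil$.
\end{proof}

\subsection{Remarks on the Results}

The upper bounds on $W$ in this section hold for every number of files. When $t=H(h)$, the retrieval code $C^{\star h}$ is defined over the same field as $C$. Otherwise our retrieval codes may need a field extension, which increases the subpacketization but leaves the stored data unchanged.

The upper bound in Theorem~\ref{thm:AG} is useful over any field. By the Hasse--Weil bound, however, the regime in which the lower bound matches it requires $q\to\infty$. Theorems~\ref{thm:random} and~\ref{thm:variety} keep $k$ fixed, and say nothing about generic codes whose dimension is proportional to $n$. For $d\geq2$ and $t$ proportional to $n$, we have determined the order of $W-t$ but not its leading constant. We also do not know whether nonlinear schemes obey~\eqref{eq:BM}.

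\section{An example between two star powers}\label{sec:example}

We close with generic codes of dimension $k=3$. By Theorem~\ref{thm:random}, the losses for $t=1,3,6,10,\ldots$ tend to $3,6,10,15,\ldots$ as $n\to\infty$. For instance, with $n=30$ and $t=10$, the retrieval code $C^{\star3}$ gives rate $1/2$. For the same code and many files, the schemes of~\cite{ZG} and~\cite{TGR} have rates of about $0.28$ and $0.21$, while GRS storage would allow $3/5$.

For $t=4$, Theorem~\ref{thm:random} has $a=(\sqrt{33}-3)/2$ and gives
\[
W(C,4)\geq\frac{9+\sqrt{33}}2-o(1),\qquad\text{where}\quad\frac{9+\sqrt{33}}2=7.37\ldots
\]
The loss of a star product scheme is an integer, so for large $n$ it is at least $8$, and Proposition~\ref{prop:scheme} attains this value. The following scheme uses a vector code and has loss $7.5$. A converse for scalar retrieval codes alone would therefore not extend to all linear schemes.

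\begin{example}
Let $C$ be any $[n,3]$ MDS code with $n\geq11$. For each column $p_j$, choose a surjection $\pi_j:\F_q^3\to\F_q^2$ whose kernel is spanned by $p_j$, and put
\[
D=\{(\pi_1Ap_1,\ldots,\pi_nAp_n):A\in\F_q^{3\times3}\}\subseteq(\F_q^2)^n .
\]
This is the evaluation code of the vector fields on $\PP^2$. A matrix having four of the $p_j$ as eigenvectors is scalar, because any three of them are independent. Hence $D_T$ has dimension $9-1=8$ for $|T|=4$, and is the whole space $(\F_q^2)^4$.

Every word of $C\star D$ has the form $(\pi_jG(p_j))_j$, where $G$ is a triple of quadratic forms. These triples form a space of dimension $18$, and those of the form $G(\xi)=l(\xi)\xi$ with $l$ linear give the zero word. So $\dim C\star D\leq15$, and we can choose $b=2n-15$ of the $2n$ scalar coordinates so that no nonzero word of $C\star D$ is supported on them. List these coordinates as $\omega_0,\ldots,\omega_{b-1}$, with indices modulo $b$, in such a way that two coordinates of the same server are adjacent.

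Let the files have $b$ rows, indexed modulo $b$, and use three iterations $\nu=0,1,2$. In each iteration, the query for row $a$ of each file is an independent uniform word of $D$. For the desired file, we add to it the standard basis vector at $\omega_{a+2\nu}$. Any four servers see uniformly distributed queries, so the scheme is $4$-private.

The response is a word of $C\star D$ plus a vector supported on the chosen coordinates, and the user can separate the two. The entry of that vector at $\omega_{a+2\nu}$ is the symbol of row $a$ of the desired file held by the corresponding server. Since $b\geq7$, the coordinates $\omega_a,\omega_{a+2},\omega_{a+4}$ are distinct and pairwise nonadjacent, so they belong to three different servers. By the MDS property, their symbols determine row $a$. The user thus obtains $3b$ symbols from $6n$ downloaded ones, and the rate is $1-7.5/n$.
\end{example}

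\end{document}
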